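# Unbiased Ridge Beyond the Kernel Regime: Flat Orbits and Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel-regime networks, gradient flow ends at the vanishing limit of anchored ridge. Whittle et al. recently argued that feature learning destroys this agreement, and constructed geodesic ridge to restore it. We ask the converse question: which nonlinear models keep the agreement for every choice of labels? For smooth models whose tangent kernel has simple spectrum, we prove that ridge is locally unbiased exactly when every flow orbit is flat, and we give a normal form for these models. The spectral hypothesis can be dropped for one or two training points, but not for three or more. We then classify, with no hypothesis on spectrum or rank, the homogeneous quadratic models for which ridge is unbiased from almost every initialisation. They are assembled from quadratic maps between spheres, and every sums-of-squares identity produces one. In some of them the flow orbit has full dimension and the kernel differs between interpolators of the same labels, yet ridge has no bias.

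## 1 Introduction

An overparametrised model can fit its data in many ways. Gradient flow chooses one interpolator. Anchored ridge, the penalty $\lambda\|\theta-\theta_0\|^2$, chooses the interpolator nearest to initialisation as $\lambda\downarrow0$. With a constant Jacobian the two choices coincide, which is why ridge and its Gaussian prior describe kernel-regime training [2, 3].

Whittle et al. [1] explain this coincidence geometrically. Training is confined to the *flow orbit*, the set reachable by following per-example gradients. In the kernel regime the orbit is an affine plane. Under feature learning it can curve and gain dimensions, and their Theorem 3.1 concludes that ridge is then biased. The argument is that an integral of vectors from moving subspaces generically leaves the last of them. It does not say which models are exceptions.

We study the exceptions. A regulariser that represents a prior is chosen before the labels are seen, so we require agreement for all labels. This constrains only the end point of training. A trajectory could in principle wander through a curved orbit and still arrive at the nearest interpolator.

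Whether this can happen turns out to depend on eigenvalue multiplicities. If the tangent kernel has distinct eigenvalues, agreement at the end point forces the whole orbit to be flat. If an eigenvalue is repeated, curved examples exist, starting with the Hopf map.

**Contributions.**

- **Rigidity for smooth models.** Under simple spectrum, ridge is locally unbiased if and only if the flow orbits are flat. We describe all such models (Theorem 3.2).
- **A complete classification of quadratic models.** Ridge is globally unbiased exactly for nondegenerate sums of quadratic maps between spheres (Theorem 4.1).
- **Sharpness.** Curved unbiased models exist precisely when there are at least three training points. Unbiasedness always fixes the kernel's eigenvalues along an output fibre, but need not fix the kernel (Proposition 3.1, Examples 4.2 and 4.3).

## 2 Problem Setting

Let $g:\mathbb R^m\to\mathbb R^n$ be the smooth map from parameters to outputs on $n$ training inputs. Write $J$ for its Jacobian, $K=JJ^\top$ for the tangent kernel, and $\mathcal H_\theta=\operatorname{Im}J(\theta)^\top$ for the horizontal space. A path is *horizontal* if its velocity lies in $\mathcal H$. The *flow orbit* of $\theta_0$ is the set reached from it by horizontal paths.

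For labels $Y$, the interpolators form the *output fibre* $\Theta(Y)=g^{-1}(Y)$. Training follows
$$\dot\theta=-\nabla\mathcal L_Y(\theta),\qquad \mathcal L_Y=\|g-Y\|^2 .$$

Let $\delta$ be the distance from $\theta_0$ to $\Theta(Y)$. A minimiser of $\mathcal L_Y+\lambda\|\theta-\theta_0\|^2$ lies within $\delta$ of $\theta_0$ and has loss at most $\lambda\delta^2$. Ridge solutions therefore accumulate only at nearest interpolators as $\lambda\downarrow0$. The nearest interpolator is unique for almost every $\theta_0$.

**Definition 2.1 (Unbiased ridge).** Ridge is *unbiased at* $(\theta_0,Y)$ if gradient flow from $\theta_0$ converges to an interpolator nearest to $\theta_0$. It is

- *locally unbiased* on an open set $U$ if each point of $U$ has a neighbourhood $V$ such that ridge is unbiased throughout $V\times g(V)$;
- *globally unbiased* if, for each $Y\in g(\mathbb R^m)$, it is unbiased at almost every $\theta_0\in\mathbb R^m$.

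Every statement about local unbiasedness uses the following weak form of the conditioning assumption in [1].

**Assumption 2.2.** $J$ has rank $n$ throughout $U$.

## 3 Unbiased Ridge Forces Flat Flow Orbits

### 3.1 The spectrum along a fibre

We begin with a constraint that holds whatever the multiplicities.

**Proposition 3.1 (Isospectral fibres).** *If ridge is locally unbiased on $U$, the eigenvalues of $K$ are constant on each connected component of $\Theta(Y)\cap U$.*

Thus all minima in such a component are equally sharp.

### 3.2 Rigidity

Call a normal field along a submanifold *parallel* if its derivatives along the submanifold are tangent to it.

**Theorem 3.2 (Flat-orbit rigidity).** *Suppose that $K$ has $n$ distinct eigenvalues on a dense subset of $U$, or that $n\le2$. The following are equivalent.*

*(a) Ridge is locally unbiased on $U$.*

*(b) $\nabla^2g_i\,\nabla g_j\in\mathcal H$ throughout $U$, for all $i,j$.*

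*(c) Near each point of $U$,*
$$g\Big(p+\sum_{i=1}^n x_i\nu_i(p)\Big)=\psi(x),\qquad p\in M,$$
*where $M$ is a submanifold of codimension $n$ with a parallel orthonormal normal frame $\nu_1,\dots,\nu_n$, and $\psi$ is a local diffeomorphism of $\mathbb R^n$.*

*When these hold, the flow orbit of $\theta_0$ within $U$ is an open subset of the plane $\theta_0+\mathcal H_{\theta_0}$, and $K$ is locally a function of the outputs.*

Such a model may be nonlinear, and its plane may depend on initialisation. Within a run, however, the span of the tangent features never moves. Short chords in the orbit are horizontal, so the horizontal distance underlying geodesic ridge is locally the Euclidean one.

The proof varies the labels at a fixed parameter. This produces a line of symmetric loss Hessians. Unbiasedness makes the sum of their top $n$ eigenvalues affine along that line, which is possible only if the top eigenspace stays fixed. Proofs are deferred to Appendix D.

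**Remark 3.3 (Generic example weights).** Let $g$ be analytic and $U$ connected. Weighting the examples by a positive diagonal matrix $D$ replaces $g$ by $D^{1/2}g$ and leaves $\mathcal H$ unchanged. At a fixed parameter, the discriminant of the characteristic polynomial of $DK$ is polynomial in $D$. It is nonzero for $D=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$ with small $\varepsilon$, since the eigenvalues then have different orders. By analyticity in $\theta$, Theorem 3.2 therefore applies for almost every fixed weighting.

## 4 Unbiased Ridge with Curved Flow Orbits

Consider homogeneous quadratic models,
$$g_i(\theta)=\theta^\top P_i\theta,\qquad P_i=P_i^\top .$$
They include factorised matrix sensing, phase retrieval and two-layer linear networks. Here we need no assumption on rank or spectrum.

**Theorem 4.1 (Classification of quadratic models).** *Ridge is globally unbiased for a homogeneous quadratic model if and only if there are an orthogonal decomposition $\mathbb R^m=V_0\oplus V_1\oplus\dots\oplus V_k$ and a positive definite $k\times k$ matrix $C=(c_{\alpha\beta})$ such that*
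$$g(\theta)=\sum_{\alpha=1}^k g(\theta_\alpha),\qquad \|g(\theta)\|^2=\sum_{\alpha,\beta=1}^k c_{\alpha\beta}\|\theta_\alpha\|^2\|\theta_\beta\|^2, \tag{1}$$
*where $\theta_\alpha$ is the component of $\theta$ in $V_\alpha$.*

On each block $V_\alpha$ with $\alpha\ge1$, the model maps the unit sphere into a sphere centred at the origin. Conversely, every quadratic map between spheres is unbiased. In particular, a bilinear identity $\|B(a,b)\|=\|a\|\|b\|$ gives the unbiased model
$$g(a,b)=\big(\|a\|^2-\|b\|^2,\;2B(a,b)\big).$$
Determining the dimensions in which such identities exist is Hurwitz's sums-of-squares problem [14, 15].

The proof also shows that a model with $\|g(\theta)\|=\|\theta\|^2$ is locally unbiased wherever $J$ has full rank. This lets us test Section 3.

**Example 4.2 (Three training points).** For $a,b\in\mathbb R^2$, take the Hopf map
$$g(a,b)=\big(\|a\|^2-\|b\|^2,\;2a\cdot b,\;2\det(a,b)\big).$$
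Then $\|g\|=\|\theta\|^2$ and $K=4\|\theta\|^2I$. The fibre direction is $(Ra,Rb)$, where $R$ is a quarter-turn. The bracket $[\nabla g_1,\nabla g_2]$ is a nonzero multiple of $(b,-a)$, whose inner product with the fibre direction is $2\det(a,b)$. Where this is nonzero, the flow orbit has dimension four and Theorem 3.2(b) fails. Appending linear outputs in fresh parameters gives curved, locally unbiased models for every $n\ge3$.

**Example 4.3 (A kernel that the outputs do not determine).** For $a,b\in\mathbb R^3$, take
$$g(a,b)=\big(\|a\|^2-\|b\|^2,\;2a\cdot b,\;2a\times b\big).$$
Lagrange's identity gives $\|g\|=\|\theta\|^2$. Rotation about $e_3$ joins $(2e_1,e_2)$ to $(2e_2,-e_1)$ within one fibre. The kernels at these points are
$$\operatorname{diag}(20,20,4,16,20)\quad\text{and}\quad\operatorname{diag}(20,20,16,4,20).$$
So Proposition 3.1 cannot be strengthened from the spectrum to the kernel.

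## 5 Consequences for Networks

The examples show that moving features do not by themselves cause bias. A wide trained readout supplies an obstruction, for any spectrum.

**Corollary 5.1 (Linear readouts).** *Let $g_i(w,a)=a^\top h_i(w)$, with both $w$ and $a$ trained. If ridge is locally unbiased on $U$, then at every point of $U$ all first derivatives of the $h_i$ lie in $\operatorname{span}(h_1,\dots,h_n)$.*

Differentiating in the last hidden layer's biases shows that this fails whenever, on some input, more than $n$ of that layer's neurons have nonzero activation slope.

**Corollary 5.2 (Quadratic networks).** *Let $g_i(W)=\sum_{j=1}^N(w_j\cdot X_i)^2$. Suppose the inputs are nonzero, span $\mathbb R^d$ with $d\ge2$, and cannot be split into two nonempty mutually orthogonal groups. Ridge is globally unbiased if and only if $N=1$ and $\sum_i(w\cdot X_i)^4=c\|w\|^4$ for some $c>0$ and all $w$.*

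The last condition says that the inputs form a weighted projective 2-design.

## 6 Conclusion and Limitations

When the tangent kernel has simple spectrum, the affine geometry identified in [1] is necessary as well as sufficient for ridge to be locally unbiased. Repeated eigenvalues allow curved orbits. Among quadratic models, global unbiasedness comes entirely from maps between spheres.

We have not classified general smooth models whose kernel has a repeated eigenvalue throughout an open set when $n\ge3$. Our results concern exact agreement under squared loss, and do not bound the size of the bias when agreement fails.

## References

[1] G. Whittle, P. Vaidhyanathan, J. Ziomek, N. Ares, M. A. Osborne. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180, 2026.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

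[3] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[4] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

[5] N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. IEEE Trans. Neural Netw. Learn. Syst., 2022.

[6] D. Bocchi, T. Regimbeau, C. Lucibello, L. Saglietti, C. Cammarota. Escape dynamics and implicit bias of one-pass SGD in overparameterized quadratic networks. arXiv:2604.03068, 2026.

[7] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.

[8] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.

[9] G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.

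[10] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.

[11] S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.

[12] E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol. 15, 1982.

[13] C.-L. Terng. Submanifolds with flat normal bundle. Math. Ann. 277, 1987.

[14] P. Yiu. Quadratic forms between spheres and the non-existence of sums of squares formulae. Math. Proc. Cambridge Philos. Soc. 100, 1986.

[15] D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.

[16] T. S. Motzkin, O. Taussky. Pairs of matrices with property L. Trans. Amer. Math. Soc. 73, 1952.

[17] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc. Natl. Acad. Sci. USA 35, 1949.

[18] B. O'Neill. The fundamental equations of a submersion. Michigan Math. J. 13, 1966.

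[19] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.

[20] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A: Assumptions and Cited Results

Section 3 and Corollary 5.1 use smoothness and Assumption 2.2. Theorem 4.1 and Corollary 5.2 do not use Assumption 2.2. The proofs rely on four classical results.

**(A.1) Ky Fan's principle [17].** For a symmetric matrix $A$ and a rank-$n$ orthogonal projector $\Pi$, $\operatorname{tr}(\Pi A)$ is at most the sum of the top $n$ eigenvalues. If these are separated from the rest, equality holds only for their spectral projector.

**(A.2) O'Neill's formula [18].** In a Riemannian submersion, the sectional curvature of a horizontal plane increases on projection by $\frac34\|[X,X']^{\mathrm{vertical}}\|^2$, where $X,X'$ are orthonormal horizontal fields spanning it.

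**(A.3) Łojasiewicz's theorem [19].** A bounded gradient-flow trajectory of a real analytic function converges.

**(A.4) Semialgebraic geometry [20].** A semialgebraic set has finitely many components, and has interior if it has full dimension. A semialgebraic map on an open set is smooth on a dense open subset. If all fibres of a semialgebraic map have dimension $d$, its domain has dimension $d$ more than its image. A polynomial map sends the points where its rank is below $\rho$ to a set of dimension below $\rho$.

## Appendix B: Extended Related Work

**Nearest interpolators.** Exact selection of the nearest interpolator is classical for linear models [3]. Approximate versions for nonlinear models appear in [4, 5]. Bocchi et al. [6] obtain exact selection in the high-dimensional limit of a quadratic teacher–student model with orthonormal teachers. These works give sufficient conditions, while [1] argues for generic failure. We know of no earlier necessary and sufficient condition for agreement across all labels.

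**Integrability and implicit bias.** Commuting measurements and parametrisations yield other implicit regularisers [7, 8], and some networks admit no nontrivial one [9]. Lie brackets of gradients govern conservation laws and closure of the dynamics [10, 11]. Theorem 3.2 derives integrability from end points alone, and Example 4.2 shows that this inference can fail.

**Borrowed ideas.** The submanifolds in Theorem 3.2(c) are those with flat normal bundle [13]. Our use of affine eigenvalue dependence is in the spirit of Motzkin and Taussky [16]. The sufficiency half of Theorem 4.1 is the familiar mechanism of Oja's flow [12]. The construction of sphere maps from bilinear identities is Hopf's [14, 15]. Our main contributions are the necessity halves of the two theorems.

## Appendix C: Preliminary Lemmas

**Lemma C.1 (Tangency criterion).** *Ridge is locally unbiased on $U$ if and only if, for $p,\theta$ sufficiently near any given point of $U$,*
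$$\theta-p\in\mathcal H_p\quad\Longrightarrow\quad\nabla\mathcal L_{g(p)}(\theta)\in\mathcal H_p. \tag{2}$$

*Proof.* Fix $\bar\theta\in U$. Since $K$ is invertible, the map $(p,u)\mapsto(p+J(p)^\top u,\,g(p))$ has invertible derivative at $(\bar\theta,0)$. For $(\theta,Y)$ near $(\bar\theta,g(\bar\theta))$, there is thus exactly one $p=\pi_Y(\theta)$ near $\bar\theta$ with $g(p)=Y$ and $\theta-p\in\mathcal H_p$, and it depends smoothly on $(\theta,Y)$. Any nearest interpolator has these properties, so $\pi_Y(\theta)$ is the unique one. The level sets of $\pi_Y$ are pieces of the planes $p+\mathcal H_p$.

Near $\bar\theta$ the singular values of $J$ are bounded above and below. The residual decays exponentially and the trajectory has length $O(\|g(\theta_0)-Y\|)$. It therefore stays near $\bar\theta$ and converges to an interpolator $\theta^\star$.

If ridge is locally unbiased, then $\pi_Y(\theta(t))=\theta^\star$ for all $t$. Conversely, if $\pi_Y$ is constant along the trajectory, its value is $\pi_Y(\theta^\star)=\theta^\star$. Constancy along all nearby trajectories is exactly (2). ∎

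**Lemma C.2 (The Hessian pencil).** *Let ridge be locally unbiased on $U$. Fix $\theta\in U$ and $r\in\mathbb R^n$, and evaluate at $\theta$*
$$w=J^\top r,\qquad Q=\sum_i r_i\nabla^2g_i,\qquad A(t)=J^\top J+tQ.$$
*For every small real $t$, some $n$-dimensional $A(t)$-invariant subspace $N_t$ contains $w$.*

*Proof.* For $t=0$ take $\mathcal H_\theta$. Otherwise put $Y=g(\theta)-tr$, $p=\pi_Y(\theta)$ and $N_t=\mathcal H_p$. Then $\nabla\mathcal L_Y(\theta)=2tw$ and $\nabla^2\mathcal L_Y(\theta)=2A(t)$. By (2), the gradient lies in $N_t$ on a neighbourhood of $\theta$ in the plane $p+N_t$. Evaluate this at $\theta$, and differentiate it within the plane. ∎

**Lemma C.3 (Voronoi cells are invariant).** *Let ridge be globally unbiased. For $p\in\Theta(Y)$, let $\mathcal V_p$ be the closed convex set of points having $p$ as a nearest interpolator. Gradient flow preserves $\mathcal V_p$ forwards and backwards, for as long as it exists.*

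*Proof.* Write $\phi_t$ for the flow and fix $t$. It is a diffeomorphism from its open domain onto its image. Hence, for almost every $\theta'$ in that domain, ridge is unbiased at both $\theta'$ and $\phi_t(\theta')$. Their common limit is a nearest interpolator to both.

Suppose $p$ is the unique nearest interpolator to $\theta$. Letting $\theta'\to\theta$, these limits tend to $p$, so $\phi_t(\theta)\in\mathcal V_p$. For general $\theta\in\mathcal V_p$, approach $\theta$ along the open segment from $p$, on which $p$ is the unique nearest interpolator. ∎

## Appendix D: Proofs

### D.1 Proof of Proposition 3.1

Take $v\in\mathcal H_p$ and $\tau\in\ker J(p)$. By (2),
$$\big\langle g(p+\varepsilon v)-g(p),\,J(p+\varepsilon v)\tau\big\rangle=0 .$$
The coefficient of $\varepsilon^2$, with symmetry of second derivatives, gives $\langle Jv,(\partial_\tau J)v\rangle=0$. Let $v_i$ be an orthonormal eigenbasis of $J^\top J$ on $\mathcal H_p$, with eigenvalues $\lambda_i$. For every $\ell\ge1$,
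$$\partial_\tau\operatorname{tr}K^\ell=2\ell\sum_i\lambda_i^{\ell-1}\langle Jv_i,(\partial_\tau J)v_i\rangle=0 .$$
These power sums determine the spectrum. ∎

### D.2 Proof of Theorem 3.2

**(a) implies (b): simple spectrum.** By continuity it suffices to prove (b) on a dense set. Fix $\theta$ where $K$ has simple spectrum. Choose $r$ with a nonzero component along each eigenvector, so that $r,Kr,\dots,K^{n-1}r$ are independent. In the notation of Lemma C.2, form the polynomial matrix
$$W(t)=\big[\,w,\ A(t)w,\ \dots,\ A(t)^{n-1}w\,\big].$$
The matrix $JW(0)=[Kr,\dots,K^nr]$ is invertible. For small real $t$, the columns of $W(t)$ are therefore a basis of $N_t$, and
$$A(t)W(t)=W(t)R(t),\qquad R(t):=(JW(t))^{-1}JA(t)W(t).$$

Both sides are rational in $t$, so the identity holds for every complex $t$ with $\det JW(t)\ne0$. At such $t$ the matrix $W(t)$ is injective, so every eigenvalue of $R(t)$ is an eigenvalue of $A(t)$. Consequently
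$$|\operatorname{tr}R(t)|\le n\big(\|J\|^2+|t|\,\|Q\|\big).$$
A rational function obeying this bound has no poles and at most linear growth. Thus $\operatorname{tr}R(t)$ is affine.

For small real $t$, the eigenvalues of $R(t)$ are close to those of $K$. The other $m-n$ eigenvalues of $A(t)$ are close to zero. Hence $N_t$ is the top spectral subspace of $A(t)$.

Let $\Pi$ project orthogonally onto $\mathcal H_\theta$. By (A.1), the affine function
$$\operatorname{tr}R(t)-\operatorname{tr}\big(\Pi A(t)\big)$$
is nonnegative on both sides of $t=0$. It vanishes at $0$, so it vanishes identically. The equality case of (A.1) gives $N_t=\mathcal H_\theta$, and so $Q\mathcal H_\theta\subseteq\mathcal H_\theta$. The admissible vectors $r$ span $\mathbb R^n$, which proves (b).

**(a) implies (b): $n\le2$.** The spectrum is always simple when $n=1$. For $n=2$, it remains to treat open sets on which $K=\kappa(\theta)I$. There $\nabla\kappa\in\mathcal H$ by Proposition 3.1, and
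$$A(t)w=\kappa w+\tfrac t2\nabla(r^\top Kr)=\kappa w+\tfrac t2\|r\|^2\nabla\kappa .$$
Where $\nabla\kappa\ne0$, take any $r$ with $w$ not parallel to $\nabla\kappa$. For small $t\neq0$ we get $N_t=\operatorname{span}(w,\nabla\kappa)=\mathcal H_\theta$, and (b) follows as before.

On an open set where $\kappa$ is constant, $g/\sqrt\kappa$ is a Riemannian submersion between flat spaces. By (A.2), the difference $\nabla^2g_i\nabla g_j-\nabla^2g_j\nabla g_i$ is horizontal. The corresponding sum is $\nabla K_{ij}=0$. Thus (b) holds on a dense set, and hence everywhere.

**(b) implies (a) and (c).** Along a horizontal path, (b) gives a linear equation $\frac{d}{dt}J^\top=J^\top B(t)$, so $\mathcal H$ is constant along it. For $v\in\mathcal H_p$, the integral curve from $p$ of the horizontal projection of $v$ is therefore the straight line $p+tv$. This proves the assertion about orbits. It also proves (2), and hence (a).

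For $\tau\in\ker J$,
$$\langle\partial_\tau\nabla g_i,\nabla g_j\rangle=\langle\tau,\nabla^2g_i\nabla g_j\rangle=0 .$$
So the $\nabla g_i$ are parallel normal fields along a connected piece $M$ of a fibre, and $K$ is constant on $M$. Orthonormalising gives a parallel frame $\nu_i$.

For small fixed $x$, derivatives of $p+\sum_ix_i\nu_i(p)$ along $M$ lie in $T_pM$. This is also the kernel of $J$ at that point, because $\mathcal H$ is constant along the normal segment. Hence $g$ depends only on $x$ in these coordinates. Full rank makes $\psi$ a local diffeomorphism.

**(c) implies (b).** Under (c), the kernel of $J$ at $p+\sum_ix_i\nu_i(p)$ is $T_pM$. Each $\nabla g_i$ is thus tangent to every normal plane of $M$, and so are its derivatives within that plane. ∎

### D.3 Proof of Theorem 4.1

Write $g(u,v)=(u^\top P_iv)_i$, $P_Y=\sum_iY_iP_i$, and
$$\Xi(\theta)=P_{g(\theta)}\theta=\tfrac14\nabla\|g(\theta)\|^2 .$$
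After rescaling time, gradient flow is
$$\dot\theta=F_Y(\theta):=P_Y\theta-\Xi(\theta).$$
Neither the flow nor the nearest-point map changes the component in $V_0=\bigcap_i\ker P_i$. We may therefore assume $V_0=0$ and $m\ge1$.

**Sufficiency.** Assume (1), so that each $P_i$ preserves each $V_\alpha$. Put $s_\alpha=\|\theta_\alpha\|^2$. Let $\eta_\alpha$ be the top eigenvalue of $P_Y$ on $V_\alpha$, and let $\Pi_\alpha$ project onto its eigenspace in $V_\alpha$. Then
$$\mathcal L_Y(\theta)\ge s^\top Cs-2\eta^\top s+\|Y\|^2,$$
with equality exactly when $\theta_\alpha=\Pi_\alpha\theta$ for all $\alpha$. The right side has a unique minimiser $s^\star$ on $s\ge0$. The global minimisers thus form a product of spheres. If every $\Pi_\alpha\theta(0)$ is nonzero, the nearest one to $\theta(0)$ is
$$\sum_\alpha\sqrt{s^\star_\alpha}\;\frac{\Pi_\alpha\theta(0)}{\|\Pi_\alpha\theta(0)\|}. \tag{3}$$

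The flow reads $\dot\theta_\alpha=(P_Y-(Cs)_\alpha)\theta_\alpha$. So $\theta_\alpha(t)$ is a positive multiple of $e^{tP_Y}\theta_\alpha(0)$, and its direction tends to the one in (3). The loss is coercive, so the trajectory converges by (A.3). Moreover,
$$\tfrac{d}{dt}\log\|\Pi_\alpha\theta\|=\eta_\alpha-(Cs)_\alpha .$$
In the limit, therefore, $(Cs)_\alpha\ge\eta_\alpha$, with equality whenever $s_\alpha>0$. These conditions characterise $s^\star$, so the limit is (3).

If $k=1$ and $Y=g(p)$, then $p$ lies in the top eigenspace. The conclusion then holds whenever $\langle\theta(0),p\rangle>0$, which gives the local statement used in the examples.

**Necessity.** Assume ridge is globally unbiased.

*Step 1: the norm is locally constant on regular fibres.* Let $\rho$ be the maximal rank of $J$. Call $Y\in g(\mathbb R^m)$ *regular* if $J$ has rank $\rho$ throughout $\Theta(Y)$. By (A.4), the regular labels form a semialgebraic set of dimension $\rho$.

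Fix a regular $Y$. By the constant rank theorem, $\Theta(Y)$ is a closed submanifold of dimension $m-\rho$, with normal spaces $\mathcal H_p$. The cell $\mathcal V_p$ is a neighbourhood of $p$ within $p+\mathcal H_p$. By Lemma C.3, $F_Y$ is tangent to this plane near $p$. Being polynomial, it is tangent on the whole plane.

The calculation in D.1 uses only this tangency. It shows that $\operatorname{tr}K=4\sum_i\|P_i\theta\|^2$ is constant on each of the finitely many components of $\Theta(Y)$. This quadratic form is positive definite, so $\Theta(Y)$ is compact.

Let $e$ be the component of $p$ in $\ker J(p)$, so that $g(p,e)=0$. The point $2e-p$ lies in $p+\mathcal H_p$ and has output $Y+4g(e)$. Tangency there gives
$$0=\langle e,F_Y(2e-p)\rangle=-8\|g(e)\|^2 .$$
Hence $p+\mathbb Re\subseteq\Theta(Y)$, and compactness forces $e=0$. Thus $\|p\|$ is constant on each component of the fibre.

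Let $S=S(Y)$ be the set of interpolators of least norm. It is a union of components, and $S=-S$. The union $\Omega$ of these sets over regular $Y$ is semialgebraic of dimension $\rho+(m-\rho)=m$. It therefore has interior.

*Step 2: $S$ is a product.* For $p\in S$, define
$$h(\theta)=\max_{q\in S}\langle\theta,q\rangle,\qquad D_p=\{\theta:\langle\theta,p\rangle=h(\theta)\}.$$
The cell $\mathcal V_p$ is contained in the closed cone $D_p$. The two coincide near the origin, because the remaining components have strictly larger norm.

Let $\phi_t$ be the flow of $F_Y$. Since $\varepsilon^{-1}\phi_t(\varepsilon\theta)\to e^{tP_Y}\theta$ as $\varepsilon\downarrow0$, Lemma C.3 gives
$$e^{tP_Y}D_p\subseteq D_p. \tag{4}$$
If $\theta\in D_p\cap D_q$, the trajectory of $\varepsilon\theta$ stays equidistant from $p$ and $q$ for all small $\varepsilon>0$. So $\langle p-q,F_Y(\varepsilon\theta)\rangle=0$, and the cubic coefficient gives
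$$\langle p-q,\Xi(\theta)\rangle=0. \tag{5}$$

Write $\theta=u+v$, where $u$ is its nonzero $P_Y$-eigencomponent of largest eigenvalue. If $\sigma>0$ and $\sigma u+v\in D_p$, rescaling (4) and letting $t\to\infty$ gives $u\in D_p$. The convex function $\sigma\mapsto h(\sigma u+v)$ therefore has the subgradient $\langle u,p\rangle=h(u)$ at every $\sigma>0$. Hence $h(u+v)=h(u)+h(v)$. By induction, $h$ is additive over the eigenspaces of $P_Y$.

It follows that the convex hull of $S$ is the product of its projections onto these eigenspaces. Since $S$ is compact and lies on a sphere, it is the set of extreme points of its hull. Omitting factors equal to $\{0\}$, we obtain
$$S=S_1\times\dots\times S_k .$$
The factors lie in eigenspaces with distinct eigenvalues $\mu_\alpha$. Each is symmetric and lies on a sphere about the origin.

Put $E_\alpha=\operatorname{span}S_\alpha$. Then
$$g(E_\alpha,E_\beta)=0\quad(\alpha\ne\beta),\qquad \Xi(E_\beta^\perp)\subseteq E_\beta^\perp. \tag{6}$$
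The first statement holds because $g(\sum_\alpha\pm p_\alpha)=Y$ for all signs and all $p_\alpha\in S_\alpha$. For the second, let $\theta\perp E_\beta$. Replacing the $\beta$-component of a maximiser of $\langle\theta,\cdot\rangle$ by $u$ or $-u$, with $u\in S_\beta$, gives two maximisers. Now (5) yields $\langle u,\Xi(\theta)\rangle=0$.

*Step 3: varying the labels.* By (A.4), choose a ball in $\Omega$ on which the nonzero $P_{g(p)}$-eigencomponents $p_1,\dots,p_k$ of $p$ are constant in number and smooth in $p$. Let $M_\alpha$ be the derivative of $p\mapsto p_\alpha$, so that $\sum_\alpha M_\alpha=I$.

For $\alpha\ne\beta$, differentiate $\langle p_\alpha,p_\beta\rangle=0$ and $g(p_\alpha,p_\beta)=0$ in a direction $x$. Pairing the second result with $Y=g(p)$ gives
$$\langle M_\alpha x,p_\beta\rangle+\langle p_\alpha,M_\beta x\rangle=0,\qquad \mu_\beta\langle M_\alpha x,p_\beta\rangle+\mu_\alpha\langle p_\alpha,M_\beta x\rangle=0 .$$
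Since $\mu_\alpha\ne\mu_\beta$,
$$\langle M_\alpha x,p_\beta\rangle=0\qquad(\alpha\ne\beta). \tag{7}$$
Consequently $\langle M_\alpha x,p_\alpha\rangle=\langle x,p_\alpha\rangle$, that is, $p_\alpha=\frac12\nabla\|p_\alpha\|^2$. So $M_\alpha$ is a Hessian, hence symmetric, and $M_\alpha p_\beta=\delta_{\alpha\beta}p_\alpha$.

The flow of the vector field $p_\beta$ therefore scales the $\beta$-component and fixes the others. For $t_\alpha$ near $1$, the point $p'=\sum_\alpha t_\alpha p_\alpha$ thus has components $t_\alpha p_\alpha$.

Set $a_\alpha=p_\alpha/\|p_\alpha\|$, $y_\alpha=g(a_\alpha)$ and $c_{\alpha\beta}=\langle y_\alpha,y_\beta\rangle$. We claim that
$$P_{y_\alpha}u=c_{\alpha\beta}u\qquad(u\in E_\beta,\ \text{all }\alpha,\beta). \tag{8}$$
Take $u\in S_\beta$, so that $g(u)=g(p_\beta)$ and $\|u\|=\|p_\beta\|$. The point $q=p'+t_\beta(u-p_\beta)$ has the same output and norm as $p'$, so it belongs to $S(g(p'))$.

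For $\gamma\ne\beta$, Step 2 shows that the $\gamma$-component of $q$ has norm $\|t_\gamma p_\gamma\|$. Its inner product with $t_\gamma p_\gamma$ is $\langle q,t_\gamma p_\gamma\rangle=\|t_\gamma p_\gamma\|^2$, so it equals $t_\gamma p_\gamma$. The remainder $t_\beta u$ is therefore the $\beta$-component of $q$, and $u$ is an eigenvector of
$$P_{g(p')}=\sum_\alpha t_\alpha^2\|p_\alpha\|^2P_{y_\alpha}.$$
Varying the $t_\alpha$ shows that $u$ is an eigenvector of each $P_{y_\alpha}$. The eigenvalue is $\langle y_\alpha,g(u)\rangle/\|u\|^2=c_{\alpha\beta}$, proving (8).

The matrix $C=(c_{\alpha\beta})$ is constant on the ball. Indeed, (8) and $\dot a_\alpha\perp a_\alpha$ give
$$\dot c_{\alpha\beta}=2\langle\dot a_\alpha,P_{y_\beta}a_\alpha\rangle+2\langle\dot a_\beta,P_{y_\alpha}a_\beta\rangle=0 .$$
It is also positive definite. If $\sum_\alpha\kappa_\alpha y_\alpha=0$, the curve $\sum_\alpha(\|p_\alpha\|^2+t\kappa_\alpha)^{1/2}a_\alpha$ lies in $\Theta(Y)$, and hence in $S$. Component norms are constant on $S$, so $\kappa=0$.

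*Step 4: the decomposition is linear.* Fix $\alpha\ne\beta$ and a direction $x$. Positive definiteness gives $c_{\alpha\alpha}+c_{\beta\beta}>2c_{\alpha\beta}$. Exchanging the indices if needed, assume $c_{\alpha\alpha}\ne c_{\alpha\beta}$.

The curve $a(t)=a_\alpha(p+tx)$ satisfies $\Xi(a)=c_{\alpha\alpha}a$ by (8). Let $L=D\Xi(a(0))$, a symmetric matrix. For $u\in E_\beta$, equations (6) and (8) give
$$Lu=P_{y_\alpha}u+2P_{g(a,u)}a=c_{\alpha\beta}u .$$
Differentiating $\Xi(a)=c_{\alpha\alpha}a$ once gives $L\dot a=c_{\alpha\alpha}\dot a$, so $\dot a\perp E_\beta$. Differentiating twice gives
$$(c_{\alpha\alpha}I-L)\ddot a=D^2\Xi(a)[\dot a,\dot a].$$
Both $a$ and $\dot a$ lie in $E_\beta^\perp$, so the right side does too, by (6). Hence $\ddot a\perp E_\beta$.

Along the line $p+tx$, (7) gives $\langle a,\dot p_\beta\rangle=0$ and $\langle\dot a,p_\beta\rangle=0$. Differentiating the latter yields $\langle\dot a,\dot p_\beta\rangle=-\langle\ddot a,p_\beta\rangle=0$. Since $M_\alpha x\in\operatorname{span}(a,\dot a)$ and $M_\beta x=\dot p_\beta$, we conclude that
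$$\langle M_\alpha x,M_\beta x\rangle=0 .$$
This conclusion is symmetric in the indices. Summing over $\beta\ne\alpha$ gives $M_\alpha^2=M_\alpha$, so $M_\alpha$ is an orthogonal projector.

Let $T(x,u,v)=\langle(\partial_xM_\alpha)u,v\rangle$. It is fully symmetric, because $M_\alpha$ is a Hessian. Differentiating $M_\alpha^2=M_\alpha$ shows that $T$ vanishes when $u,v$ are both in the range of $M_\alpha$ or both in its kernel. Among any three vectors drawn from these two spaces, two come from the same one. Hence $T=0$, and $M_\alpha$ is constant.

The constant projectors $M_\alpha$ sum to $I$, so their ranges $V_\alpha$ form an orthogonal decomposition, with $p_\alpha=M_\alpha p$. By (6) and the definition of $C$, both identities in (1) hold on the ball. They are polynomial, so they hold everywhere. ∎

### D.4 Proof of Corollary 5.1

Let $b$ be orthogonal to every $h_i(w)$. The points $(w,a+tb)$ lie in one fibre, and there
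$$\operatorname{tr}K=\sum_i\|h_i\|^2+\sum_i\|Dh_i^\top(a+tb)\|^2 .$$
By Proposition 3.1 this is constant for small $t$. Its quadratic coefficient gives $Dh_i^\top b=0$ for all $i$. ∎

### D.5 Proof of Corollary 5.2

Sufficiency is the case $k=1$ of Theorem 4.1. For necessity, note that the matrices $P_i=X_iX_i^\top\otimes I_N$ have no common kernel. Products along chains of non-orthogonal inputs give nonzero multiples of every $X_iX_j^\top$, and these span all $d\times d$ matrices. Each block in (1) therefore has the form $\mathbb R^d\otimes R_\alpha$.

Put $\gamma(u)=((u\cdot X_i)^2)_i$. For orthonormal $r,r'\in\mathbb R^N$,
$$g(u\otimes r+v\otimes r')=\gamma(u)+\gamma(v).$$
If there were two blocks, taking $r\in R_\alpha$, $r'\in R_\beta$ and $v$ parallel to $u$ would give $c_{\alpha\alpha}=c_{\alpha\beta}=c_{\beta\beta}$. This contradicts positive definiteness. So there is one block, and $\|\gamma(u)\|^2=c\|u\|^4$.

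If $N\ge2$, then (1) also gives $\|\gamma(u)+\gamma(v)\|=\|\gamma(u)\|+\|\gamma(v)\|$, so all values of $\gamma$ are parallel. This fails for $u=X_1$ and nonzero $v\perp X_1$. Hence $N=1$. ∎
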